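# A SHARP THRESHOLD FOR FALSE MINIMA AND FOR CONNECTEDNESS IN RANDOM REAL POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. FORMULATION OF THE PROBLEM

Consider, on the unit sphere $S^n\subset\mathbb R^{n+1}$, the Kostlan–Shub–Smale system

$$h_i(x)=\sum_{|a|=d}\Big(\frac{d!}{a!}\Big)^{1/2}c_{ia}\,x^a=0,\qquad i=1,\dots,r, \tag{1.1}$$

where the $c_{ia}$ are independent standard normal variables. The degree $d\ge2$ is fixed, $n$ is large, and $1\le r\le n$. We call $k=n-r$ the *surplus* of unknowns. The set of roots is denoted by $Z$, and the number of its connected components by $b(Z)$.

Hrouda [1] solved nonlinear systems by descent on one of the functions

$$\alpha(x)=\max_i h_i(x)\ \text{ on }\ \Omega=\{x\mid h_i(x)\ge0 \text{ for all } i\},\qquad \beta(x)=\max_i|h_i(x)|. \tag{1.2}$$

He proved that a root is reached when the Jacobian has full rank on a bounded level set, roots excepted. Otherwise the descent can end at a non-zero level. In a footnote he suggested that $\alpha$ and $\beta$ might have fewer stationary points than the sum of squares. This raises two questions. When does a system have local minima that are not roots? Can they be avoided by measuring the residual differently?

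By a *residual function* $\varphi$ we mean either $\alpha$, extended by $+\infty$ outside $\Omega$, or $\|h(x)\|$ for any norm on $\mathbb R^r$. The norm, like the signs defining $\Omega$, is chosen independently of the system. A local minimum with $0<\varphi<\infty$ will be called *false*. Put

$$\kappa=\sqrt{2n\log_3d},\qquad \Theta=\frac n2\ln d-\frac{k^2}4\ln3=\frac{\ln 3}{4}(\kappa^2-k^2). \tag{1.3}$$

We prove that both the landscape of $\varphi$ and the topology of $Z$ change abruptly at $k=\kappa$.

A. Let $k\ge(1+\varepsilon)\kappa$ and $d\ge2$. With probability tending to one, $\alpha$, $\beta$ and the sum of squares have no false minimum, and any other given norm has no strict one. The set $Z$ is then connected, and its homotopy groups vanish up to an order proportional to $k$ (Theorem 1).

B. Let $k\le(1-\varepsilon)\kappa$ and $d\ge4$. With probability tending to one, each of those three functions has $e^{\Theta+o(n)}$ false minima, and $Z$ has $e^{\Theta+o(n)}$ components. The same count, in the sense of Definition 1, holds for every norm of subexponential distortion. For $d=2,3$ we obtain these formulas only for the mean values (Theorem 2).

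The mean number of roots for $k=0$ was found by Kostlan and by Shub and Smale [2]. Subag [3] proved that the volume of $Z$ concentrates, so that roots exist with high probability for every $k\ge 0$. The closest result on false minima known to us is that of Montanari and Subag [4]. They find a root in polynomial time when $k$ is of order $(n\ln n)^{1/2}$, by showing that the sum of squares then has uniformly negative curvature in some direction. For fixed degree we lower the surplus that excludes false minima to $(1+\varepsilon)\kappa$, and for $d\geq4$ we show that $\kappa$ is exact. We make no claim about running time.

Several ideas below have predecessors. Dedieu and Malajovich [5] related the mean number of minima of a single random polynomial to the probability that a Gaussian matrix is definite. Gayet and Welschinger [6] bounded mean Betti numbers of random submanifolds through Morse indices, in fixed dimension and growing degree. Counting components by exhibiting small ones goes back to Nazarov and Sodin [7], and second moments of critical points in high dimension were developed by Subag [8]. Least squares for random linear equations on the sphere is treated in [9]. The mean Euler characteristic of solution sets with $r/n<1$ fixed is studied by methods of physics in [10].

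## 2. AUXILIARY NOTIONS

The letters $C,c$ denote positive constants depending only on $d$ and on parameters fixed beforehand. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $|S^j|$ is the area of the sphere. Standard facts on Gaussian concentration and on singular values of Gaussian matrices are used as in [11].

**2.1. Counting false minima.**

**Definition 1.** *An open set $U\subset S^n$ is a well of $\varphi$ if $\bar U$ contains no root and $\min_{\bar U}\varphi<\inf_{\partial U}\varphi$. We write $N(\varphi)$ for the largest number of pairwise disjoint wells.*

**Remark 1.** Every well contains a false minimum, and every strict false minimum lies in arbitrarily small wells. For $\alpha$ and for polyhedral norms, the proof of Lemma 4 shows that the false minima are almost surely finite in number. For the Euclidean norm they are almost surely nondegenerate, by Sard's theorem: the map $(h,x)\mapsto\nabla|h|^2(x)$ is a submersion where $h(x)\ne0$. In these cases $N(\varphi)$ is exactly the number of false minima.

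**2.2. Definite Gaussian matrices.** Let $X_m$ be a standard Gaussian vector in the space of symmetric $m\times m$ matrices with the Frobenius norm. Put $P_m=\mathbb P(X_m\succ0)$, and $P_m=1$ for $m\le0$. Let $\operatorname{ind}$ denote the number of negative eigenvalues. We use the known relations

$$\lim_{m\to\infty}\frac{\ln P_m}{m^2}=\lim_{\gamma\downarrow0}\,\limsup_{m\to\infty}\frac{\ln\mathbb P(\operatorname{ind}X_m\le\gamma m)}{m^2}=-\frac{\ln3}4. \tag{2.1}$$

They follow from the large deviation principle for the spectrum [12] and from its counterpart on a half-line [13]. The constant was computed by Dean and Majumdar [14].

By orthogonal invariance, $\mu=\mathbb E(X_m\mid X_m\succ0)$ has the form $a_mI$. Jensen's inequality gives $e^{|\mu|^2}\le e^{|\mu|^2/2}/P_m$. Hence $a_m\le C\sqrt m$.

**Lemma 1.** a) *For $0<\eta\le1$ we have $\mathbb P(X_m\succeq\eta I)\ge P_m\exp(-C\eta m^{3/2})$.*

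b) *$P_{m-1}\le(2m)^{Cm}P_m$.*

c) *Let $(A,A')$ be a Gaussian pair of symmetric $m\times m$ matrices whose covariance operator lies between $(1-\omega)I$ and $(1+\omega)I$, where $\omega\le\frac12$. Then*

$$\mathbb P(A\succ0,\,A'\succ0)\le P_m^2\exp\big(C\omega m^2+C\sqrt m\,(|\mathbb E\operatorname{tr}A|+|\mathbb E\operatorname{tr}A'|)\big).$$

Proof. a) After a translation, the probability equals $P_m\,\mathbb E(e^{-\eta\operatorname{tr}X_m-\eta^2m/2}\mid X_m\succ0)$. Apply Jensen's inequality.

b) By a), the leading block of order $m-1$ is $\succeq m^{-2}I$ with probability at least $cP_{m-1}$. The whole matrix is then definite if the last diagonal entry exceeds $1$ and the rest of the last column has length below $1/m$.

c) The density of $(A,A')$ is at most $e^{C\omega m^2}$ times the Gaussian density with the same mean and with covariance $(1+\omega)I$. The definite matrices form a cone, so the factor $1+\omega$ can be scaled away. By Prékopa's theorem the function $B\mapsto\ln\mathbb P(X_m+B\succ0)$ is concave. Its gradient at $0$ is $a_mI$, so it is at most $\ln P_m+a_m\operatorname{tr}B$. ∎

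**2.3. Critical points over a line.** The law of $h$ is invariant under orthogonal transformations of the unknowns and of the equations. Let $g$ consist of $s\le n$ independent forms of the type (1.1). For unit vectors $x$ and $u$ put

$$J(x)=d^{-1/2}\,Dg(x)|_{x^\perp},\qquad X(x,u)=(2d(d-1))^{-1/2}\,D^2(u\cdot g)(x)|_{x^\perp}.$$

The derivatives are taken in $\mathbb R^{n+1}$. At $x=(1,0,\dots,0)$ one sees that $g(x)$, $J(x)$ and $X(x,u)$ are independent and standard Gaussian.

Fix a unit vector $e\in\mathbb R^s$. For $z=(x,u,t)\in S^n\times S^{s-1}\times\mathbb R$ define

$$F(z)=\big(g(x)-te,\ J(x)^Tu\big). \tag{2.2}$$

By Sard's theorem, almost surely the manifold $\{g\in\mathbb Re\}$ is cut out transversally and all zeros of $F$ are nondegenerate. A zero describes a critical point $x$ of $e\cdot g$ on this manifold, with value $t$ and multiplier $u$. At such a point $u\cdot e\neq0$, and the tangent space is $E=\ker J(x)$, of dimension $m=n-s+1$. The Hessian of $e\cdot g$ on the manifold is $\sqrt d\,M/(u\cdot e)$, where

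$$M=\sqrt{2(d-1)}\;X|_E-\sqrt d\;t\,(u\cdot e)\,I. \tag{2.3}$$

Let $J_0$ be the part of $J(x)$ with rows in $u^\perp$. The derivative $DF(z)$ is block triangular, with three diagonal blocks:

- $(\xi,\sigma)\mapsto\sqrt d\,J\xi-\sigma e$ on $E^\perp\times\mathbb R$;
- $M$ on $E$;
- $J_0^T:u^\perp\to E^\perp$.

Its absolute determinant is therefore

$$\mathcal D(z)=|u\cdot e|\;d^{(s-1)/2}\det(J_0J_0^T)\,|\det M|. \tag{2.4}$$

The Kac–Rice formula [15] gives, for a nonnegative Borel weight $\psi(z,g)$,

$$\mathbb E\sum_{F(z)=0}\psi=(2\pi)^{-(n+s)/2}\int e^{-t^2/2}\,\mathbb E\big(\mathcal D\psi\mid F(z)=0\big)\,dz. \tag{2.5}$$

Since $g$ ranges over a finite-dimensional space, this is the coarea formula on the set $\{(g,z)\mid F(z)=0\}$. The same holds for pairs of zeros, wherever $(F(z),F(z'))$ has a density.

Given $F(z)=0$, the matrices $J_0$ and $X|_E$ are independent and standard Gaussian, and $\mathbb E\det(J_0J_0^T)=n!/m!$. The identity $|S^n||S^{n-1}|=2(2\pi)^n/(n-1)!$ yields

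$$n^{-Cm}\le|S^n|\,|S^{s-1}|\,(2\pi)^{-(n+s)/2}\,n!\le n^{Cm}. \tag{2.6}$$

**Lemma 2.** *Consider the zeros of $F$ with $t(u\cdot e)>0$ and $\operatorname{ind}M\le i$. Their mean density in the variables $(u,t)$ is at most*

$$d^{s/2}\,n^{Cm}\;\mathbb P(\operatorname{ind}X_m\le i)\;\frac{|u\cdot e|\,e^{-t^2/4}}{|S^{s-1}|}.$$

Proof. By (2.3), the event $\mathcal A=\{\operatorname{ind}X|_E\le i\}$ occurs at every such zero. Also $|\det M|\le(C\|X|_E\|_{\rm op}+C|t|)^m$. Hölder's inequality with exponent $m$ gives

$$\mathbb E\,|\det M|1_{\mathcal A}\le\mathbb P(\mathcal A)^{1-1/m}(Cm+C|t|)^m\le\mathbb P(\mathcal A)\,(Cm)^me^{|t|},$$

because $\mathbb P(\mathcal A)\ge P_m\ge e^{-Cm^2}$. Now use (2.4)–(2.6). ∎

## 3. SYSTEMS ABOVE THE THRESHOLD

**3.1. An estimate valid for all polytopes.** Let $K\subset\mathbb R^r$ be a convex polytope with non-empty interior that contains the origin. Its gauge is $\|y\|_K=\inf\{\sigma>0\mid y\in\sigma K\}$. The cube $[0,1]^r$ gives $\alpha$, and the cube $[-1,1]^r$ gives $\beta$.

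Let $\Gamma$ be a face whose affine hull misses the origin. Denote its normal cone by $N_\Gamma$, and let $e_\Gamma$ be the unit vector pointing to the nearest point of that hull. Since $0\in K$, we have $u\cdot e_\Gamma\ge0$ on $N_\Gamma$.

**Lemma 3.** *For every $K$ and $j$, the sum over such faces of dimension $j$ satisfies*

$$I_j=\sum_\Gamma\int_{N_\Gamma\cap S^{r-1}}\int_{\operatorname{cone}\Gamma}(u\cdot e_\Gamma)\,e^{-|y|^2/4}\,dy\,du\le C\,r^{j+1}|S^{r-1}|.$$

Proof. Take $y$ in the relative interior of $\operatorname{cone}\Gamma$ and $v=|v|u\in N_\Gamma$ with $u\cdot e_\Gamma>0$. Map this pair to $(y+v,|v|)\in\mathbb R^{r+1}$. The directions parallel to $\Gamma$ are unchanged. In the other directions the map is $(t,v)\mapsto(te_\Gamma+v,|v|)$, so its Jacobian is $u\cdot e_\Gamma$.

The map is injective, even when all faces are taken together. Indeed, let $w=y+v$ and $\sigma=\|y\|_K$. Then $y$ is the point of $\sigma K$ nearest to $w$, and its distance from $w$ is $|v|$. For $\sigma'<\sigma$ the supporting hyperplane with normal $u$ gives

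$$\operatorname{dist}(w,\sigma'K)\ge|v|+(1-\sigma'/\sigma)\,u\cdot y>|v|.$$

Thus $(w,|v|)$ determines $\sigma$, and with it $y$ and $v$.

Now integrate over $|v|\le r$, where $|y|\ge|w|-r$. We obtain

$$I_j\,\frac{r^{r-j}}{r-j}\le r\int_{\mathbb R^r}e^{-(|w|-r)_+^2/4}\,dw\le C\,r^r|S^{r-1}|.\qquad∎$$

**3.2. Upper bounds.** Put $Z_s=\{h_1=\dots=h_s=0\}$ and $Z_0=S^n$. Let $V_\gamma$ be the number of critical points of $|h_s|$ on $Z_{s-1}\setminus Z_s$ having Morse index at most $\gamma k+1$, summed over $s=1,\dots,r$.

**Lemma 4.** *For each $\eta>0$ there is $\gamma>0$ such that, for large $n$, all $k$ and all residual functions,*

$$\mathbb EN(\varphi)+\mathbb EV_\gamma\le\exp\big(\Theta+\eta(k^2+n)\big).$$

Proof. First let $\varphi=\|h\|_K$ for a polytope $K$. Let $x$ be a false minimum, and let $\Gamma$ be the face containing $h(x)/\varphi(x)$ in its relative interior. The affine hull of $\Gamma$ misses the origin, for otherwise the gauge of this point would be less than $1$.

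Put $j=\dim\Gamma$. Split $h$ orthogonally into the $j$ components parallel to $\Gamma$ and the remaining $s=r-j$ components $g$. The two groups are independent. Near $x$ on the manifold $\{g\in\mathbb Re_\Gamma\}$, the function $\varphi$ is a positive multiple of $e_\Gamma\cdot g$. Hence $x$ gives a zero of (2.2) with $e=e_\Gamma$, $t>0$, $u\cdot e>0$ and $\operatorname{ind}M=0$. Here $m=k+j+1$.

The Fritz John condition for minimizing $\sigma$ subject to $h(x)\in\sigma K$ provides a non-zero $v\in N_\Gamma$ with $J^Tv=0$. The cokernel of $J$ is spanned by $u$, and $v\cdot e\ge0$. Therefore $u\in N_\Gamma$.

Apply Lemma 2, and integrate the Gaussian density of the $j$ parallel components under the condition $h(x)\in\operatorname{cone}\Gamma$. By Lemma 3, the mean number of false minima on faces of dimension $j$ is at most

$$d^{s/2}n^{Cm}P_m\,I_j/|S^{s-1}|\le d^{n/2}n^{Cm}P_m.$$

The constant does not depend on $K$.

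An arbitrary norm is a limit of polyhedral norms. Finitely many wells remain wells for all sufficiently close approximations. By Fatou's lemma the bound, summed over $j$, holds for $\mathbb EN(\varphi)$ in every case.

For $V_\gamma$ apply Lemma 2 with $g=(h_1,\dots,h_s)$ and with $e$ the last coordinate vector. If the sign of $u$ is chosen so that $t(u\cdot e)>0$, the Hessian of $|h_s|$ is a positive multiple of $M$. Altogether,

$$\mathbb EN(\varphi)+\mathbb EV_\gamma\le d^{n/2}\sum_{m=k+1}^{n}n^{Cm}\,\mathbb P(\operatorname{ind}X_m\le\gamma k+1).$$

We may assume $\eta<\frac14\ln3$. By (2.1), for small $\gamma$ and $m\geq m_0(\eta)$ the probability is at most $\exp(-(\frac14\ln3-\frac\eta2)m^2)$. The terms with $m<m_0$ occur only when $k<m_0$, and they are polynomial in $n$. Finally, $Cm\ln n\le\frac\eta2m^2+C'\ln^2n$. The assertion follows. ∎

**Theorem 1.** *Let $d\ge2$ and $\varepsilon>0$. There is $\gamma>0$ such that the following holds for large $n$ and $k\ge(1+\varepsilon)\kappa$.*

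a) *For every residual function, $\mathbb P(N(\varphi)>0)\le e^{-\gamma k^2}$.*

b) *With probability at least $1-e^{-\gamma k^2}$, the set $Z$ is a non-empty connected manifold of dimension $k$, and $\pi_l(Z)=0$ for $1\le l\le\gamma k$.*

Proof. In this range $\Theta\le-ck^2$ and $n\le Ck^2$. Lemma 4 with small $\eta$ and Markov's inequality give a). They also give $V_\gamma=0$ with the stated probability, after decreasing $\gamma$.

Apply Morse theory [16] to $h_s^2$ on $Z_{s-1}$. Up to homotopy, $Z_{s-1}$ is obtained from $Z_s$ by attaching one cell for each critical point of non-zero level. The dimension of the cell is the index. If $V_\gamma=0$, all these cells have dimension greater than $\gamma k+1$. Then the inclusion $Z_s\subset Z_{s-1}$ induces bijections on $\pi_l$ for $0\le l\le\gamma k$. Induction from $Z_0=S^n$ proves b). ∎

**Remark 2.** Only cells of dimension one can join components. Hence $b(Z)\le1+V_\gamma$ almost surely, for every $k$.

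## 4. SYSTEMS BELOW THE THRESHOLD

Throughout this section $0\le k\le(1-\varepsilon)\kappa$, so that $k=O(\sqrt n)$ and $\Theta\ge cn$. We look for local minima of $h_r$ on $Z_{r-1}$ whose values are extremely close to zero. Those with positive value will produce wells for all the residual functions of Theorem 2 at once. Those with negative value will produce small components of $Z$.

**4.1. Good zeros.** Use (2.2) with $g=h$ and $e=e_r$, so that $\dim E=k+1$. Put $\lambda=n^{-2d}$. Let $\rho=e^{-o(n)}$ satisfy $\rho\le e^{-\sqrt n}$, and let $T$ be one of the intervals $(\rho,2\rho)$, $(-2\rho,-\rho)$.

**Definition 2.** *A zero $z=(x,u,t)$ of $F$ is good if*

a) *$t\in T$, $u_r\ge\lambda$ and $X|_E\succeq\lambda I$;*

b) *the least singular value of $J_0$ is at least $\lambda$, and $\det(J_0J_0^T)\ge n!\exp(-n^{2/3})$;*

c) *the vector of all the coefficients $c_{ia}$ has length at most $n^d$.*

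At a good zero $M\succeq\lambda I$ for large $n$. By (2.4),

$$\mathcal D(z)\ge\mathcal D_0=d^{(r-1)/2}\,n!\exp(-2n^{2/3}). \tag{4.1}$$

**Lemma 5.** *There is a constant $C_0$ such that, with $\tau=\lambda^{C_0}$ and $n$ large, the points $x$ of distinct good zeros are more than $3\tau$ apart. Moreover, for each good zero the set*

$$U_x=\{(x+\xi)/|x+\xi|\ :\ \xi\perp x,\ |\xi|<\tau\}$$

*satisfies $|h|\ge\lambda\tau^2/6$ on $\partial U_x$. It contains no root if $t>0$, and it contains a root if $t<0$.*

Proof. By c), the derivatives of $h$ of order at most three have norm at most $1/\lambda$ in the ball of radius $2$. By a), b) and the triangular form of $DF$, the inverse of $DF(z)$ is bounded by a fixed power of $1/\lambda$. The inverse function theorem then excludes other zeros of $F$ within a fixed power of $\lambda$ from $z$.

Suppose that another good zero has $|x'-x|\le3\tau$. By b), $u'$ lies within $\tau\lambda^{-C}$ of $\pm u$. The sign is $+$ because $u_r,u'_r\ge\lambda$. Also $|t'-t|\le\rho$. For large $C_0$ this forces $z'=z$.

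Write $\hat h=(h_1,\dots,h_{r-1})$, and let $\xi_\perp$ be the component of $\xi$ orthogonal to $E$. Since $Dh(x)\xi\perp u$ and $u_r\ge\lambda$, we have $|D\hat h(x)\xi|\ge\lambda|Dh(x)\xi|\ge\lambda^2|\xi_\perp|$. Taylor's formula gives

$$|\xi_\perp|\le\lambda^{-2}|\hat h(x+\xi)|+\lambda^{-3}|\xi|^2,$$

$$u\cdot h(x+\xi)\ge tu_r+\lambda|\xi|^2-3\lambda^{-1}|\xi||\xi_\perp|-\lambda^{-1}|\xi|^3.$$

Hence for $|\xi|\le\lambda^6$,

$$u\cdot h(x+\xi)+|\hat h(x+\xi)|\ge tu_r+\tfrac12\lambda|\xi|^2. \tag{4.2}$$

Since $\rho$ is smaller than every power of $\lambda$, this gives the bound on $\partial U_x$. It also excludes roots when $t>0$.

For large $C_0$, the implicit function theorem gives a curve in $Z_{r-1}$ from $x$ to $\partial U_x$. At its end $h_r>0$ by (4.2). If $h_r(x)=t<0$, the curve passes through a root. ∎

We weight each good zero so as to cancel the determinant in (2.5):

$$Y=\sum_{z\ \rm good}\frac1{\mathcal D(z)}.$$

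By (4.1), the number of good zeros is at least $\mathcal D_0Y$.

**Lemma 6.** *For $d\ge2$,*

$$\mathbb EY=\big(\tfrac12+o(1)\big)\,\rho\,|S^n||S^{r-1}|(2\pi)^{-(n+r)/2}P_{k+1},\qquad\mathcal D_0\,\mathbb EY=e^{\Theta+o(n)}.$$

Proof. Condition on $F(z)=0$. By Lemma 1a), the event $X|_E\succeq\lambda I$ has probability $(1+o(1))P_{k+1}$, and it is independent of $J_0$.

Condition b) has probability $1-o(1)$. For the singular value this is standard. The determinant is a product of independent $\chi^2$ variables with $k+2,\dots,n$ degrees of freedom. Its logarithm has mean $\ln n!-O(\sqrt n\ln n)$ and variance $O(\ln n)$.

Condition c) fails with probability at most $e^{-n^2}=o(P_{k+1})$. The first formula now follows from (2.5), and the second from (2.1) and (2.6). ∎

**4.2. Kernels of correlated matrices.** The events $X|_E\succ0$ are exponentially rare, so their correlation at two points must be controlled. The next lemma shows that the two kernels are almost orthogonal, even when the Jacobians are strongly correlated. We write $\Pi_L$ for the orthogonal projection onto $L$.

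**Lemma 7.** *Let $\delta,\vartheta\in(0,1)$ and $A>0$. There is an integer $j$ with the following property for large $n$. Let $G,G'$ be standard Gaussian $(r-2)\times(n-1)$ matrices with $G'=aG+\sqrt{1-a^2}\,G''$, where $|a|\le1-\delta$ and $G''$ is an independent copy of $G$. With probability at least $1-e^{-An}$, the space $\ker G'$ has a subspace of codimension at most $j$ on which $|\Pi_{\ker G}v|\le\vartheta|v|$.*

Proof. Put $L=\ker G$, $\ell=r-2$ and $\theta=\delta\vartheta^2/64$. Let $G_1$ and $G_2$ be the restrictions of $G'$ to $L$ and to $L^\perp$. Given $G$, they are independent, and $G_1$ is a standard Gaussian matrix multiplied by $\sqrt{1-a^2}\ge\sqrt\delta$.

With probability $1-e^{-cn^2}$, the matrix $G'$ has at least $\theta\ell$ singular values below $4\theta\sqrt\ell$. This follows from the quarter-circle law and from Gaussian concentration of a Lipschitz sum over the singular values. Since $G_2G_2^T\preceq G'G'^T$, there is then a projection $\Pi$ of rank $\lceil\theta\ell\rceil$, determined by $G$ and $G_2$, such that $\|\Pi G_2\|_{\rm op}\le4\theta\sqrt\ell$.

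Given $G$ and $G_2$, the matrix $\Pi G_1/\sqrt{1-a^2}$ is standard Gaussian of size $\lceil\theta\ell\rceil\times(k+1)$. With probability at least $\frac12$, all its singular values exceed $\frac34\sqrt{\theta\ell}$. A matrix with more than $j$ singular values below $\frac12\sqrt{\theta\ell}$ is at Frobenius distance at least $\frac14\sqrt{j\theta\ell}$ from that event. By Gaussian isoperimetry, such matrices have probability at most $e^{-j\theta\ell/32}$. This is below $\frac12e^{-An}$ for a large constant $j$.

Outside these exceptional events, $L$ has a subspace $L_0$ of codimension at most $j$ on which $|\Pi G_1v_1|\ge\frac12\sqrt{\delta\theta\ell}\,|v_1|$. Let $v=v_1+v_2\in\ker G'$ with $v_1\in L_0$ and $v_2\perp L$. Then $G_1v_1=-G_2v_2$, and so $|v_1|\le8\sqrt{\theta/\delta}\,|v_2|\le\vartheta|v|$. ∎

**4.3. The second moment.**

**Lemma 8.** *If $d\ge4$, then $\mathbb EY^2\le(1+o(1))(\mathbb EY)^2$.*

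Proof. Consider first the pairs $(z,z')$ in which $x'$ is within $\tau$ of $x$ or of $-x$. By Lemma 5 there are at most two such $z'$ for each $z$. These pairs contribute at most $2\,\mathbb EY/\mathcal D_0=o((\mathbb EY)^2)$, by Lemma 6.

For the remaining pairs put

$$q=x\cdot x',\qquad p=u\cdot u',\qquad W=\{x,x'\}^\perp.$$

Here $1-q^2\ge\tau^2/2$. Primes will mark the objects belonging to $z'$. Let $f$ be the density of $(F(z),F(z'))$ at zero, multiplied by $(2\pi)^{n+r}$, and let

$$R=P_{k+1}^{-2}\;\mathbb P\big(X|_E\succ0,\ X'|_{E'}\succ0\ \big|\ F(z)=F(z')=0\big).$$

Take $z,z'$ independent and uniform in $S^n\times S^{r-1}\times T$, and set $f=0$ on the pairs already treated. By the Kac–Rice formula and Lemma 6, the contribution of the remaining pairs, divided by $(\mathbb EY)^2$, is at most $4+o(1)$ times the mean of $fR\,1\{u_r>0,\,u'_r>0\}$. It therefore suffices to prove that

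$$\text{the mean of }(fR-1)_+\text{ tends to }0. \tag{4.3}$$

*The density.* Split $h$ according to its degree in the variables of $W$. The parts of different degrees are independent. The values at $x,x'$ and the derivatives within the plane of $x,x'$ belong to degree zero. The first derivatives along $W$ belong to degree one, and the second derivatives along $W$ to degree two.

The variables $h_i(x)$ and $h_i(x')$ have correlation $q^d$. Each of the $n-1$ components of $J^Tu$ along $W$ has correlation $pq^{d-1}$ with the corresponding component of $J'^Tu'$.

It remains to account for the two derivatives within the plane. Let $w(q)$ be the covariance determinant of the two values and these two normalized derivatives for a single form. Given all the values, the covariance determinant of the two derivatives occurring in $F(z),F(z')$ is at least $w(q)$, since their covariance is that for a single form multiplied by $p$.

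The function $w$ is a trigonometric polynomial in the angle between $x$ and $x'$. By Hermite interpolation it is positive for $|q|<1$. Hence $w(q)\ge c(1-q^2)^C$, and clearly $w(0)=1$. We conclude that

$$f\le(1-q^{2d})^{-r/2}\,(1-p^2q^{2d-2})^{-(n-1)/2}\,w(q)^{-1/2}. \tag{4.4}$$

The density of $(p,q)$ is at most $n(1-q^2)^{(n-2)/2}(1-p^2)^{(r-3)/2}$. Since $1-q^2\ge\tau^2/2$, its product with $f$ is at most

$$n^C\,\Xi^{-(r-3)/2},\qquad\Xi=\frac{1-q^{2d}}{1-q^2}\cdot\frac{1-p^2q^{2d-2}}{1-p^2}. \tag{4.5}$$

The two factors of $\Xi$ are at least $1+q^2$ and $1+p^2(1-q^2)$. Thus $\ln\Xi\ge(p^2+q^2)/4$.

*The Hessians.* Let $B$ and $B'$ be symmetric matrices supported on $x^\perp$ and $x'^\perp$. In the scalar product for which the $c_{ia}$ are orthonormal coordinates,

$$\langle X,B\rangle=\langle u\cdot h,\phi_B\rangle,\qquad\phi_B(y)=\tbinom d2^{1/2}(x\cdot y)^{d-2}\,y^TBy.$$

Taking the scalar product of the corresponding symmetric tensors gives

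$$\operatorname{Cov}\big(\langle X,B\rangle,\langle X',B'\rangle\big)=p\Big[q^{d-2}\operatorname{tr}BB'+2(d-2)q^{d-3}\,x'^TBB'x+\tbinom{d-2}2q^{d-4}(x'^TBx')(x^TB'x)\Big]. \tag{4.6}$$

Let $\mathcal G$ denote the data $h(x),h(x'),J(x),J(x')$. They determine $F(z)$, $F(z')$, $E$ and $E'$. The blocks $X|_W$ and $X'|_W$ are independent of $\mathcal G$, and for these blocks only the first term of (4.6) remains. Both $E\cap W$ and $E'\cap W$ have dimension at least $k$.

Suppose that $E_0\subset E\cap W$ and $E_0'\subset E'\cap W$ are determined by $\mathcal G$ and have dimension $(k-j)_+$. Suppose also that $\|\Pi_{E_0}\Pi_{E'_0}\|_{\rm op}\le\vartheta$ and $\vartheta^2|p|q^2\le\frac12$. Lemma 1b), c) then give

$$P_{k+1}^{-2}\,\mathbb P\big(X|_E\succ0,\ X'|_{E'}\succ0\mid\mathcal G\big)\le\exp\big(C\vartheta^2n|p|q^2+C_j\sqrt n\ln n\big), \tag{4.7}$$

where $C$ does not depend on $\vartheta$ or $j$.

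Let $G$ and $G'$ be the parts of $J(x)$ and $J(x')$ with rows in $\{u,u'\}^\perp$ and columns in $W$. They are independent of the condition $F(z)=F(z')=0$. They have the form required in Lemma 7, with $a=q^{d-1}$. Moreover $E\cap W\subset\ker G$ and $E'\cap W\subset\ker G'$.

Three cases are to be distinguished.

**1.** $|q|>1-\delta$. Using only a block of order $k$ in $E\cap W$, we obtain

$$R\le P_k/P_{k+1}^2=\exp\big(\tfrac14k^2\ln3+o(n)\big).$$

The first factor of $\Xi$ tends to $d$ as $|q|\to1$. Fix $\delta$ small enough. By (4.5), this case contributes at most $e^{-\Theta/2}$ to (4.3).

**2.** $|q|\le1-\delta$ and $\max(|p|,|q|)>n^{-1/5}$. Choose $\vartheta\le\frac12$ so that $C\vartheta^2\le\frac1{20}$ in (4.7). Choose $A$ so that $e^{-An}\le P_{k+1}^2$. Lemma 7 and (4.7) give

$$R\le1+\exp\big(\tfrac1{20}n(p^2+q^2)+C\sqrt n\ln n\big).$$

Since $n(p^2+q^2)>n^{3/5}$, formula (4.5) shows that this case contributes at most $\exp(-cn^{3/5})$.

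**3.** $|p|,|q|\le n^{-1/5}$. Here $f\le1+o(1)$ by (4.4). We can no longer afford the last term of (4.7), so the full blocks must be used.

Let $\mathcal V(x)$ be the space of scalar forms that represent the value and the first derivatives at $x$. Put $\mathcal V=\mathcal V(x)+\mathcal V(x')$, a space of dimension $2n+2$. The correlations between $\mathcal V(x)$ and $\mathcal V(x')$ are $O(q^2)$. Call $\mathcal G$ *typical* if

$$|\Pi_Ex'|^2,\ |\Pi_{E'}x|^2\le n^{-1/3},\qquad|\Pi_{\mathcal V}(u\cdot h)|,\ |\Pi_{\mathcal V}(u'\cdot h)|\le10\sqrt n. \tag{4.8}$$

We show that, given $F(z)=F(z')=0$, this fails with probability at most $\exp(-cn^{2/3})$. Under this condition $h$ is Gaussian, with covariance at most $I$ and with mean of length $O(\rho)$. This settles the last two inequalities.

For the first inequality, let $v$ be the unit tangent at $x$ pointing towards $x'$. Let $g_0$ be the column of $J(x)$ in the direction $v$, with rows in $\{u,u'\}^\perp$. Conditionally, $g_0$ is independent of $G$, and its entries are independent with variance at least $\frac12$. The space $E$ lies in the kernel of $[\,g_0\mid G\,]$. Therefore

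$$|\Pi_Ex'|^2\le|\Pi_Ev|^2\le\frac1{1+g_0^T(GG^T)^{-1}g_0}\le\frac{\chi^2_{k+2}}{|g_0|^2}.$$

Here we used the classical fact that $|g_0|^2/g_0^T(GG^T)^{-1}g_0$ has the law $\chi^2_{k+2}$. The inequalities $|g_0|^2\ge n/8$ and $\chi^2_{k+2}\le n^{2/3}/8$ hold with the required probability. The bound for $|\Pi_{E'}x|$ is symmetric.

By (4.7) with $\vartheta=1$ and $j=0$, the atypical data contribute to $R$ at most $\exp(C\sqrt n\ln n-cn^{2/3})=o(1)$.

Now let $\mathcal G$ be typical, and let $B$ be supported on $E$. The form $\phi_B$ is orthogonal to $\mathcal V(x)$. Hence

$$|\Pi_{\mathcal V}\phi_B|\le2|\Pi_{\mathcal V(x')}\phi_B|\le C|\nabla\phi_B(x')|\le C\big(|q|^{d-3}|\Pi_Ex'|^2+|q|^{d-2}|\Pi_Ex'|\big)\|B\|_{\rm op}.$$

Since $d\ge4$, this gives

$$|\Pi_{\mathcal V}\phi_B|\le C|q|\,n^{-1/3}\|B\|_{\rm op}. \tag{4.9}$$

The same estimate holds at $x'$.

Taking $B=\Pi_E$ in (4.9) and using (4.8), we find $|\mathbb E(\operatorname{tr}X|_E\mid\mathcal G)|\le C|q|n^{1/6}$, and likewise for $X'$.

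By (4.6) and (4.8), the unconditional cross-covariance on these two subspaces has norm at most $C|p|(q^2+n^{-2/3})$. By (4.9), conditioning on $\mathcal G$ changes the covariance operator by at most $Cq^2n^{-2/3}$. Lemma 1c), with $m=k+1=O(\sqrt n)$, now yields

$$R\le o(1)+\exp\Big(C\big(n|p|q^2+n^{1/3}|p|+n^{1/3}q^2+n^{5/12}|q|\big)\Big)\le o(1)+\exp\big(Cn^{-1/12}(1+np^2+nq^2)\big).$$

The variables $\sqrt n\,p$ and $\sqrt n\,q$ have uniformly Gaussian tails. The last exponential is at least $1$, and its mean tends to $1$. This proves (4.3). ∎

The *distortion* of a norm is the ratio of its maximum to its minimum on the Euclidean unit sphere. For every $\ell_p$-norm it is at most $\sqrt r$.

**Theorem 2.** *Let $\varepsilon>0$ and $0\le k=k(n)\le(1-\varepsilon)\kappa$. Let $\varphi$ be $\alpha$, or a norm of $h$ with distortion $e^{o(n)}$.*

a) *If $d\ge2$, then $\mathbb EN(\varphi)=e^{\Theta+o(n)}$ and $\mathbb Eb(Z)=e^{\Theta+o(n)}$.*

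b) *If $d\ge4$, then in probability*

$$\frac{\ln N(\varphi)-\Theta}n\to0,\qquad\frac{\ln b(Z)-\Theta}n\to0.$$

Proof. The upper bounds follow from Lemma 4, Remark 2 and Markov's inequality.

For the lower bounds let $\Delta$ be the distortion, with $\Delta=1$ for $\alpha$, and put $\rho=e^{-\sqrt n}/\Delta$.

Take $T=(\rho,2\rho)$. At a good zero we have $h(x)=te_r$ with $0<t<2\rho$, whereas $|h|\ge\lambda\tau^2/6$ on $\partial U_x$. Hence $U_x$ is a well for the given norm. It is also a well for $\alpha$, because $x\in\Omega$, $\alpha(x)=t$ and $\alpha\ge|h|/\sqrt r$ everywhere. These wells are disjoint, so $N(\varphi)\ge\mathcal D_0Y$.

Take next $T=(-2\rho,-\rho)$. By Lemma 5, each $U_x$ contains a root and has no root on its boundary. It therefore contains a whole component of $Z$, and $b(Z)\ge\mathcal D_0Y$.

Lemma 6 now gives a). If $d\ge4$, Lemma 8 and Chebyshev's inequality give $Y/\mathbb EY\to1$ in probability, and b) follows. ∎

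**Remark 3.** The wells constructed here serve simultaneously for $\alpha$ and for all norms of distortion at most $\Delta$. The lower bound thus remains true when the norm is chosen after the system has been seen.

**Remark 4.** For $d\ge4$, the number $\kappa$ is also the threshold at which the gradient flow of $\sum h_i^2$ reaches a root from almost every initial point. The function is analytic, so every trajectory converges. In the situation of Theorem 1, with high probability, all critical points other than roots are nondegenerate and have positive index. Their stable manifolds have measure zero. In the situation of Theorem 2, each well contains an open set of initial points whose trajectories never leave the well.

**4.4. Conclusion.** For the systems (1.1) of degree at least four, the presence of false minima is decided by the surplus of unknowns. The minimax functions of [1] and the sum of squares lose their false minima at the same surplus $\sqrt{2n\log_3d}$, and at that surplus the set of roots becomes connected. Below it, the three functions have equally many false minima up to a factor $e^{o(n)}$.

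Several matters are not settled here. For $d=2,3$ we have not proved that the typical counts below the threshold agree with their means. We have not determined the width of the transition or the size of the basins of the false minima. Finally, stationary points that are not minima persist above the threshold, and a first-order method such as those of [1] may still end at one of them.

## Summary

We study $n-k$ independent Kostlan equations of fixed degree $d$ on the sphere $S^n$, and put $\kappa=\sqrt{2n\log_3d}$.

If $d\ge2$ and $k\ge(1+\varepsilon)\kappa$, then with high probability the set of roots is connected and simply connected. The two minimax residuals and the sum of squares then have no local minima other than roots. Any other norm chosen in advance has no strict local minima other than roots.

If $d\ge4$ and $k\le(1-\varepsilon)\kappa$, then with high probability the number of components of the set of roots equals $d^{n/2}\,3^{-k^2/4}\,e^{o(n)}$. So does the number of false local minima of each of those three functions. For $d=2,3$ this formula is proved for the mean values only.
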